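\documentclass[a4paper,12pt]{amsart}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[The Chinese Restaurant Process and the Riemann Hypothesis]{The Generalized Chinese Restaurant Process and the Riemann Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

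\begin{abstract}
The Generalized Chinese Restaurant Process produces random partitions of $\{1,\dots,n\}$, which can be read as the cycles of random permutations. We study the order $O_n$ of these permutations, that is, the least common multiple of the part sizes. We take parameters $0<\alpha<1$ and $\theta>-\alpha$, so that the number of parts $V_n$ grows like $n^\alpha$. We prove a non-asymptotic concentration bound for $\log O_n$, which implies that $\log O_n\sim c_\alpha V_n^{1/(1+\alpha)}$ almost surely with an explicit $c_\alpha$. Our main result is that the difference of the two sides, divided by $(V_n^{1/(1+\alpha)}\log n)^{1/2}$, has a Gaussian limit if and only if the Riemann Hypothesis holds. We also show, unconditionally, that a random Dirichlet series with coefficients $\log O_n$ almost surely has the critical line as its natural boundary, and that its singularities locate all zeros of $\zeta$ on or to the right of that line, with multiplicities. One special case is a criterion for the Riemann Hypothesis in terms of ties in coin tossing.
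\end{abstract}

\maketitle

\section{Introduction}

Random partitions and random permutations are closely tied, because the cycles of a permutation form a partition. This paper concerns the partitions $\sP_n$ of $[n]:=\{1,\dots,n\}$ produced by the {\em Generalized Chinese Restaurant Process (GCRP)}, Pitman's two-parameter extension of the Ewens model \cite{Pit}. We work in the regime where the number of parts $V_n$ is of order $n^\alpha$, with $\alpha\in(0,1)$.

Pereira, Oliveira and Ribeiro \cite{POR} showed that the numbers $N_n(k)$ of parts of size $k$ concentrate around a power law, whose only random ingredient is the limit of $V_n/n^\alpha$. They asked how far in $k$ this description extends, and proposed the scale $n^{\alpha/(1+\alpha)}$. This is where sizes begin to be missing from $\sP_n$. We study a classical statistic whose value is decided at exactly that scale:
\[O_n:=\lcm\{k\,:\,N_n(k)\geq 1\}.\]
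It is the order of any permutation whose cycles are the parts of $\sP_n$. For uniform permutations, the Erd\H{o}s--Tur\'an law \cite{ET} says that $\log O_n$ is asymptotically normal around $\frac12\log^2n$.

For the GCRP we find that $\log O_n$ is again described by a power law: it is asymptotic to $c_\alpha V_n^{1/(1+\alpha)}$ for an explicit constant $c_\alpha$. The accuracy of this law, however, depends on the zeros of the Riemann zeta function. Our main result, Theorem \ref{thm:main} below, says that for each $\alpha\in(0,1)$ and $\theta>-\alpha$,
\[\frac{\log O_n-c_\alpha V_n^{1/(1+\alpha)}}{\sqrt{V_n^{1/(1+\alpha)}\log n}}\ \text{ has a Gaussian limit}\iff\text{the Riemann Hypothesis holds.}\]
The zeros on the critical line are too weak to affect this limit, but they can still be detected along a single trajectory. Theorem \ref{thm:zeros} recovers them from the boundary behavior of a Dirichlet series with coefficients $\log O_n$. Along the way we prove a finite-$n$ concentration bound (Theorem \ref{thm:conc}) and an unconditional central limit theorem whose centering involves the primes (Theorem \ref{thm:clt}).

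The proofs embed the GCRP in a Poisson process and apply concentration inequalities there. To pass from a limit in distribution to a zero-free region, we use the maximum principle. From number theory we need only the prime number theorem and a classical explicit formula.

Section \ref{sec:model} presents the model and the known facts that we use. The results are in Section \ref{sec:results}, together with a discussion of earlier work and an outline of the proofs. Section \ref{sec:ineq} lists our concentration tools. Sections \ref{sec:order}--\ref{sec:zeros} prove the four theorems in turn, and Section \ref{sec:final} has some closing comments. Estimates on primes and zeros are left to the appendix.

\medskip
\noindent{\bf Notation:} The letter $p$ denotes a prime and $q$ a prime power. The von Mangoldt function is $\Lambda(p^j)=\log p$, so that $\sum_{q\mid k}\Lambda(q)=\log k$. Sums over $\rho$ run over the zeros of $\zeta$ in $0<\re s<1$, with multiplicity. We put $\Theta:=\sup_\rho\re\rho\in[1/2,1]$; the Riemann Hypothesis (RH) is the statement $\Theta=1/2$. We write $\sN$ for a standard normal variable and $\Rightarrow$ for convergence in distribution. Positive constants $c,C$ may change from line to line and, unless we say otherwise, depend only on $\alpha$ and $\theta$. In almost sure statements, the constants implied by $O(\cdot)$ may be random.

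\section{The model}\label{sec:model}

\subsection{Definitions}
The process GCRP$(\alpha,\theta)$ starts from $\sP_1=\{\{1\}\}$. Elements are called customers and parts are called tables. Given the past, customer $n+1$ joins a given table $A\in\sP_n$ with probability $(|A|-\alpha)/(n+\theta)$, and opens a new table with probability $(\alpha V_n+\theta)/(n+\theta)$. Here $V_n:=|\sP_n|$. We write $N_n(k)$ for the number of parts of size $k$, $N_n:=(N_n(k))_{k\geq1}$, and $O_n$ for the least common multiple of the part sizes.

\subsection{The order in the different regimes}
The size of $O_n$ depends on the sign of $\alpha$.
\begin{itemize}
\item If $\alpha<0$ and $\theta=-m\alpha$ with $m\in\N$, there are at most $m$ parts, so $\log O_n\leq m\log n$.
\item If $\alpha=0$ and $\theta>0$, then $(\log O_n-\frac\theta2\log^2n)/(\frac\theta3\log^3n)^{1/2}\Rightarrow\sN$ \cite{ET,AT}.
\item If $0<\alpha<1$ and $\theta>-\alpha$, then $V_n/n^\alpha$ has an almost sure limit $V^o\in(0,\infty)$, and we will see that $\log O_n$ grows like a power of $n$.
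\end{itemize}
From now on we fix parameters in the third regime, and set
\[a:=1+\alpha,\qquad\beta:=\frac{\alpha}{1+\alpha}=1-\frac1a,\qquad\kappa:=\frac{\alpha\,\zeta(a)}{\Gamma(1-\alpha)},\qquad\sigma^2:=(2^{1/a}-1)\,\Gamma(1+\beta).\]
Note that $\beta<1/2$ and $\beta<\alpha$. The scale at which primes stop dividing $O_n$ will be
\[X_n:=(\kappa V_n)^{1/a},\qquad\text{which satisfies}\qquad X_n/n^\beta\to Y:=(\kappa V^o)^{1/a}\ \text{ a.s.}\]

\subsection{Some background}\label{sec:background}
We use three standard descriptions of the GCRP; see \cite[Chapters 3 and 4]{Pit} and \cite{PY}. They involve the weights
\begin{equation}\label{eq:w}
w_k:=\frac{\alpha\,\Gamma(k-\alpha)}{\Gamma(1-\alpha)\,k!}=\frac{\alpha}{\Gamma(1-\alpha)}\,k^{-a}\,(1+O(1/k)),\qquad\sum_{k\geq1}w_k=1.
\end{equation}

\smallskip\noindent{\em The sampling formula.} If $\mathbf n=(n_k)_{k\geq 1}$ satisfies $\sum_kkn_k=n$ and $\sum_kn_k=\ell$, then
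\begin{equation}\label{eq:psf}
\Pp(N_n=\mathbf n)=\frac{n!\,\Gamma(1+\theta)}{\Gamma(n+\theta)}\cdot\frac{\Gamma(\ell+\theta/\alpha)}{\alpha\,\Gamma(1+\theta/\alpha)}\prod_k\frac{w_k^{n_k}}{n_k!}.
\end{equation}

\smallskip\noindent{\em Deleting the first table.} Let $M_n$ count the customers in $[n]$ who do not sit with customer $1$. Its law is Binomial$(n-1,B)$, where $B$ is random with law Beta$(\theta+\alpha,1-\alpha)$. Given $M_n=m$, the sizes of the tables of these customers are distributed as in GCRP$(\alpha,\theta+\alpha)$ at time $m$.

\smallskip\noindent{\em Continuous time.} Let $\nu(dr):=\frac{\alpha}{\Gamma(1-\alpha)}r^{-a}\,dr$ on $(0,\infty)$, and let $P_r$ be the law of a Poisson counting process $k(\cdot)$ of rate $r$. Under a probability measure $\Q$, let $\eta$ be a Poisson point process of pairs $z=(r,k(\cdot))$ with intensity $\nu(dr)P_r(dk)$. Each pair is a table, with $k(t)$ customers at time $t$. {\em Expectations, variances and norms of functions of $\eta$ refer to $\Q$.} The sum $T$ of all the rates is a positive $\alpha$-stable variable. In particular it has a density, and $\E T^{-\theta}<\infty$.

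Number the customers by their arrival times $\tau_1<\tau_2<\cdots$, and let $\sP_n$ group the first $n$ of them by table. Under the measure
\[d\Pp:=\frac{T^{-\theta}}{\E T^{-\theta}}\,d\Q,\]
the ranked normalized rates have the Poisson--Dirichlet law with parameters $(\alpha,\theta)$, and so $(\sP_n)$ is a GCRP$(\alpha,\theta)$. The measures $\Pp$ and $\Q$ have the same null sets. Under both, $S_n:=T\tau_n$ are the arrival times of a unit-rate Poisson process that is independent of $T$ and $(\sP_n)$.

Let $Z_k(t)$ be the number of tables with $k$ customers at time $t$. Under $\Q$, the $Z_k(t)$, $k\geq1$, are independent Poisson variables with means $t^\alpha w_k$. The number of occupied tables $K(t):=\sum_{k\geq 1}Z_k(t)$ is a unit-rate Poisson process evaluated at $t^\alpha$. Hence, almost surely, $K(t)=t^\alpha+O(t^{\alpha/2}\log t)$ and $S_n=n+O(\sqrt n\log n)$. Put
\[x(t):=(\kappa t^\alpha)^{1/a}=\kappa^{1/a}t^\beta.\]
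Since $V_n=K(S_n/T)$ and $\beta<\alpha$, we get $V^o=T^{-\alpha}$, $Y=\kappa^{1/a}T^{-\beta}$, and
\begin{equation}\label{eq:clock}
(\kappa K(t))^{1/a}=x(t)+o(t^{\beta/2}),\qquad X_n=Yn^\beta+o(n^{\beta/2})\qquad\text{a.s.}
\end{equation}

\section{Results}\label{sec:results}

Our first theorem says that $\log O_n$ concentrates around a deterministic function of $V_n$. The function is a smoothed form of Chebyshev's prime counting function:
\[\Psi(x):=\sum_q\Lambda(q)\left(1-e^{-(x/q)^a}\right).\]

\begin{theorem}[Proven in subsection \ref{sec:proofconc}]\label{thm:conc}
Let $\alpha\in(0,1)$ and $\theta>-\alpha$. There is $C=C(\alpha,\theta)$ such that, for each $A\geq0$, the following holds with probability at least $1-e^{-A}$. For all $n\geq2$ and $k\in[n]$, with $b_n:=A+\log n$,
\begin{align}
|\log O_n-\Psi(X_n)|&\leq C\left(\sqrt{X_n\,b_n\log n}+b_n\log n\right),\label{eq:concO}\\
|N_n(k)-w_kV_n|&\leq C\left(\sqrt{w_kV_n\,b_n}+b_n\right).\label{eq:concN}
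\end{align}
In particular, $\log O_n/n^\beta\to\Gamma(\beta)\,Y$ almost surely.
\end{theorem}

Inequality \eqref{eq:concN} is a by-product of the proof. It gives $N_n(k)\sim w_kV_n$ simultaneously for all $k=o((n^\alpha/\log n)^{1/(1+\alpha)})$, which is the range conjectured in \cite{POR} up to the logarithm. The next theorem identifies the fluctuations in \eqref{eq:concO}.

\begin{theorem}[Proven in subsection \ref{sec:proofclt}]\label{thm:clt}
Let $\alpha\in(0,1)$ and $\theta>-\alpha$. Then, with $\sN$ independent of $V^o$,
\[\left(\frac{\log O_n-\Psi(X_n)}{\sigma\sqrt{X_n\log n}},\ \frac{V_n}{n^\alpha}\right)\Rightarrow(\sN,V^o).\]
\end{theorem}

We now compare $\log O_n$ with the pure power law. Define
\[\Delta_n:=\log O_n-\Gamma(\beta)\,(\kappa V_n)^{1/(1+\alpha)}.\]

\begin{theorem}[Main; proven in section \ref{sec:main}]\label{thm:main}
Fix any $\alpha\in(0,1)$ and $\theta>-\alpha$. The following are equivalent.
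\begin{enumerate}
\item[(a)] The Riemann Hypothesis holds.
\item[(b)] $\Delta_n/(\sigma\sqrt{X_n\log n})\Rightarrow\sN$.
\item[(c)] For every $\eps>0$, $\ \liminf_{n}\Pp\left(|\Delta_n|\leq n^{\beta/2+\eps}\right)>0$.
\end{enumerate}
Moreover, whether or not they hold,
\begin{equation}\label{eq:exponent}
\limsup_{n\to\infty}\frac{\log|\Delta_n|}{\log n}=\beta\,\Theta\qquad\text{almost surely.}
\end{equation}
\end{theorem}

Condition (c) is much weaker than tightness of the variables in (b). By \eqref{eq:clock}, one may replace $V_n$ by $V^on^\alpha$ throughout this theorem. For $\alpha=\theta=1/2$ the result has an elementary form.

\begin{corollary}
Arrange $n$ heads and $n$ tails in uniformly random order. Call $j\in[2n]$ a tie if the first $j$ symbols include as many heads as tails. Let $V$ be the number of ties, and let $\mathcal L$ be the least common multiple of the gaps between consecutive ties, the first gap being measured from $0$. Put $c_0:=\Gamma(1/3)\,\big(\zeta(3/2)/(2\sqrt\pi)\big)^{2/3}\approx2.19$. Then RH holds if and only if
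\[\frac{\log\mathcal L-c_0V^{2/3}}{V^{1/3}\sqrt{\log n}}\]
converges in distribution. In that case the limit is centered normal with variance $(2^{2/3}-1)c_0/3$.
\end{corollary}
\begin{proof}
For $\alpha=1/2$, the number of words of length $2k$ whose only tie is at $2k$ is $\frac2k\binom{2k-2}{k-1}=4^kw_k$. The probability of having $n_k$ gaps of length $2k$ for each $k$, with $\ell$ gaps in all, is therefore proportional to $\ell!\prod_kw_k^{n_k}/n_k!$. This is \eqref{eq:psf} with $\alpha=\theta=1/2$, so $(\mathcal L,V)$ has the law of $(2O_n,V_n)$. Convergence in distribution implies (c), and (b) gives the stated limit.
\end{proof}

The last theorem concerns the individual zeros. By Theorem \ref{thm:conc}, the series
\[\sD(s):=\sum_{n\geq1}\frac{\log O_n}{n^{1+\beta s}}\]
almost surely converges for $\re s>1$.

\begin{theorem}[Proven in subsection \ref{sec:proofzeros}]\label{thm:zeros}
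Let $\alpha\in(0,1)$ and $\theta>-\alpha$. With probability one, all of the following hold.
\begin{enumerate}
\item $\sD$ extends meromorphically to $\re s>1/2$. Its poles are simple, and lie exactly at $s=1$ and at the zeros of $\zeta$ in that half-plane, if there are any.
\item $\sD$ has no meromorphic continuation across any point of the line $\re s=1/2$.
\item For every $s\neq1$ with $\re s\geq1/2$,
\[\lim_{\eps\downarrow0}\eps\,\sD(s+\eps)=\begin{cases}-m\,\dfrac{\Gamma(1-s/a)}{\beta s}\,Y^s&\text{if $s$ is a zero of $\zeta$ of multiplicity $m$,}\\[1ex]0&\text{if $\zeta(s)\neq0$.}\end{cases}\]
\end{enumerate}
\end{theorem}

\subsection{Related work}
Much has been learned about the counts $N_n(k)$ since \cite{POR}. Bercu and Favaro \cite{BF} found the Gaussian fluctuations of $V_n$ and of $N_n(k)$ for fixed $k$. Banderier, Kuba and Wallner \cite{BKW} showed that a single count becomes mixed Poisson when $k\asymp n^\beta$. Garza and Wang \cite{GW2} described its evolution in $n$, and in \cite{GW1} they studied the permutations induced by the GCRP. The order is a nonlinear function of all the counts near and above $n^\beta$, so these results do not determine its behavior.

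The Erd\H{o}s--Tur\'an law was extended to Ewens permutations by Arratia and Tavar\'e \cite{AT}. Gnedin, Iksanov and Marynych \cite{GIM} treated stick-breaking with i.i.d.\ factors, and Storm and Zeindler \cite{SZ1,SZ2} treated permutations with cycle weights. These classes do not contain the GCRP with $\alpha>0$. Their common method is to compare the order with the product of the cycle lengths. That comparison fails here, as the logarithm of the product is of order $n^\alpha\gg n^\beta$. Our setting is closer to that of Alsmeyer, Kabluchko and Marynych \cite{AKM}, who proved limit theorems for the least common multiple of a random subset of $[n]$.

Links between orders of permutations and RH are known. Massias, Nicolas and Robin \cite{MNR} gave a criterion in terms of the maximal order. The zeros of $\zeta$ also enter the expansion of the mean of $\log O_n$ for uniform and weighted permutations; see Zacharovas \cite{Zac} and \cite{SZ1}. In the uniform case their contribution is $O(\log n)$, while the standard deviation is of order $\log^{3/2}n$, so they cannot influence the limit law. For the GCRP they decide whether the limit law holds. Theorem \ref{thm:zeros}(2) is reminiscent of Wintner's work on random multiplicative functions \cite{Win}. A different connection between $\zeta$ and excursions is surveyed in \cite{BPY}.

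\subsection{Proof outline}
At time $t$, a prime power $q$ divides some table size with probability close to $1-e^{-(x/q)^a}$, where $x=x(t)$. This explains the function $\Psi$. About $x/\log x$ primes are undecided and each has weight about $\log x$, so the noise has size $\sqrt{x\log x}$. On the other hand, Lemma \ref{lem:Psi} gives
\begin{equation}\label{eq:explicit}
\Psi(x)=\Gamma(\beta)x-R(\log x)+O(1),\qquad R(u):=\sum_\rho c_\rho e^{\rho u},\qquad c_\rho:=\frac{\Gamma(1-\rho/a)}{\rho}.
\end{equation}
The coefficients $c_\rho$ are summable. Under RH the middle term is thus $O(\sqrt x)$, just below the noise.

Three points need care. First, one new customer changes the prime factors of a table size completely, so we cannot simply substitute the random time $\tau_n$ into a limit theorem. In Section \ref{sec:clt} we use the first table to randomize time smoothly. Second, a statement in distribution controls $R$ only on an unknown set of positive measure. In Section \ref{sec:main} we extend this control to a half-line, using that $R$ is holomorphic in a strip. Third, Theorem \ref{thm:zeros} must detect a signal that is smaller than the noise. In Section \ref{sec:zeros} we show that averaging over time removes the factor $\sqrt{\log x}$, because a growing table passes through every size.

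\section{Concentration inequalities}\label{sec:ineq}

The first tool is the inequality of Boucheron, Lugosi and Massart for self-bounding functions.

\begin{theorem}[{\cite[Theorem 6.12]{BLM}}]\label{thm:self}
Let $f\geq0$ be a function of finitely many independent random variables. Suppose that there are functions $f_k$, not depending on the $k$-th variable, with $0\leq f-f_k\leq1$ and $\sum_k(f-f_k)\leq f$. Then for every $b>0$, with probability at least $1-2e^{-b}$,
\begin{equation}\label{eq:bern}|f-\E f|\leq\sqrt{2b\,\E f}+b.\end{equation}
\end{theorem}

By Bernstein's inequality, the same conclusion holds when $f$ is a Poisson variable. Next, let $\eta$ be a Poisson point process with $\sigma$-finite intensity $\mathbf m$. For a function $\Phi$ of $\eta$, put $\nabla_z\Phi:=\Phi(\eta+\delta_z)-\Phi(\eta)$.

\begin{theorem}[{\cite[Theorems 18.6 and 18.7]{LP}}]\label{thm:poincare}
If $\E|\Phi|^2<\infty$, then
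\[\int|\E\nabla_z\Phi|^2\,\mathbf m(dz)\ \leq\ \E|\Phi-\E\Phi|^2\ \leq\ \int\E|\nabla_z\Phi|^2\,\mathbf m(dz).\]
\end{theorem}

We also need a fourth moment version, obtained as in Last, Peccati and Schulte \cite{LPS}.

\begin{lemma}\label{lem:fourth}
Let $\Phi$ be real, with $\E\Phi=0$ and $\E\Phi^4<\infty$. Put $I_j:=\int\|\nabla_z\Phi\|_4^j\,\mathbf m(dz)$. Then $\E\Phi^4\leq66I_2^2+4I_4$.
\end{lemma}
\begin{proof}
We have $\nabla_z(\Phi^2)=2\Phi\nabla_z\Phi+(\nabla_z\Phi)^2$. Theorem \ref{thm:poincare} and the Cauchy--Schwarz inequality give
\[\E\Phi^4=\Var(\Phi^2)+(\Var\Phi)^2\leq8\|\Phi\|_4^2I_2+2I_4+I_2^2\leq\tfrac12\E\Phi^4+33I_2^2+2I_4.\qedhere\]
\end{proof}

\section{Estimates on the order}\label{sec:order}

\subsection{Mean and variance in continuous time}
Let $L(t)$ be the logarithm of the least common multiple of the sizes of the occupied tables at time $t$, with $\lcm\emptyset=1$. Thus $L(t)=\log O_n$ for $\tau_n\leq t<\tau_{n+1}$. We often drop $t$ from the notation and write $x=x(t)$. We have
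\[L=\sum_q\Lambda(q)\one\{D_q\geq1\},\qquad D_q:=\sum_{m\geq1}Z_{mq}.\]
The variable $D_q$ is Poisson with mean $\mu_q:=t^\alpha W_q$, where $W_q:=\sum_mw_{mq}$. By \eqref{eq:w},
\begin{equation}\label{eq:mu}
\mu_q=(x/q)^a(1+O(1/q)),\qquad c\,(x/q)^a\leq t^\alpha w_q\leq\mu_q\leq C(x/q)^a,
\end{equation}
and, for integers $M\geq1$,
\begin{equation}\label{eq:tail}
\sum_{m\geq M}t^\alpha w_{mq}\log(mq)\leq C(x/q)^aM^{-\alpha}\log(Mq).
\end{equation}
Since $\sup_{t'\leq t}L(t')\leq\sum_kZ_k(t)\log k$, this supremum has finite moments of all orders.

We record the effect of adding or removing tables. Adding a table that is empty at time $t$ does not change $L(t)$. Adding one of size $k\geq1$ increases it by
\begin{equation}\label{eq:grad}
\nabla_kL=\sum_{q\mid k}\Lambda(q)\one\{D_q=0\}\ \in[0,\log k].
\end{equation}
For $\delta>0$, let $L^\delta$ be defined like $L$, using only the tables of rate at most $\delta$. There are finitely many other tables and each grows linearly, so
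\begin{equation}\label{eq:delete}
0\leq L(t)-L^\delta(t)=O(\log(2+t))\qquad\text{a.s.}
\end{equation}

\begin{lemma}\label{lem:mean}
For all $t>0$ we have $|\E L(t)-\Psi(x)|\leq C$ and $\Var L(t)\leq Cx\log(2+x)$.
\end{lemma}
\begin{proof}
By \eqref{eq:mu},
\[\big|e^{-\mu_q}-e^{-(x/q)^a}\big|\leq Cx^{-1}(x/q)^{a+1}e^{-c(x/q)^a}.\]
Multiply by $\Lambda(q)$ and sum, using Lemma \ref{lem:primes}(1). This proves the first claim. For the second, use Theorem \ref{thm:poincare}, the bound $(\nabla_kL)^2\leq\log k\cdot\nabla_kL$, and \eqref{eq:tail} with $M=1$:
\[\Var L\leq\sum_kt^\alpha w_k\log k\sum_{q\mid k}\Lambda(q)e^{-\mu_q}\leq C\sum_q\Lambda(q)\log q\,(x/q)^ae^{-c(x/q)^a}.\]
Lemma \ref{lem:primes}(1) applies again.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conc}}\label{sec:proofconc}
Fix $n\geq2$ and $\ell\in[n]$, and take $t=\ell^{1/\alpha}$, so that $x=(\kappa\ell)^{1/a}$. Write $Z=(Z_k(t))_{k\geq1}$. For $\mathbf n$ as in \eqref{eq:psf} we have $\Q(Z=\mathbf n)=e^{-\ell}\ell^\ell\prod_kw_k^{n_k}/n_k!$. By Stirling's formula there is $C_0=C_0(\alpha,\theta)>0$ such that
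\begin{equation}\label{eq:transfer}
\Pp(N_n=\mathbf n)\leq Cn^{1-\theta}\ell^{\theta/\alpha-1/2}\,\Q(Z=\mathbf n)\leq n^{C_0}\,\Q(Z=\mathbf n).
\end{equation}
Set $b:=A+(C_0+5)\log n$. We claim that, for $C$ large,
\begin{equation}\label{eq:claim}
\Q\Big(Z_k=0\text{ for all }k>n,\ \ |L-\Psi(x)|>C\big(\sqrt{xb\log n}+b\log n\big)\Big)\leq2e^{-b}.
\end{equation}
If $\ell\sum_{k>n}w_k>b$, the first condition alone has probability below $e^{-b}$. Otherwise, let $L^{(n)}:=\log\lcm\{k\leq n:Z_k\geq1\}$, which equals $L$ on the event in \eqref{eq:claim}. Then
\[0\leq\E L-\E L^{(n)}\leq\ell\sum_{k>n}w_k\log k\leq C\log n\cdot\ell\sum_{k>n}w_k\leq Cb\log n.\]
Lemmas \ref{lem:mean} and \ref{lem:Psi}(1) now give $|\E L^{(n)}-\Psi(x)|\leq Cb\log n$ and $\E L^{(n)}\leq Cx$.

Setting $Z_k$ to zero lowers $L^{(n)}$ by the sum of $\Lambda(q)$ over those $q$ whose only multiple among the occupied sizes in $[n]$ is $k$. This loss is at most $\log n$. Each $q$ is counted for at most one $k$, so the losses add up to at most $L^{(n)}$. Hence Theorem \ref{thm:self} applies to $L^{(n)}/\log n$, and \eqref{eq:claim} follows.

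We also apply \eqref{eq:bern} to each of $Z_1,\dots,Z_n$. Using \eqref{eq:transfer} and summing over $\ell$, we see that \eqref{eq:concO} or \eqref{eq:concN} fails at time $n$ with probability at most
\[n^{C_0+1}\cdot2(n+1)e^{-b}=2(n+1)n^{-4}e^{-A}.\]
The sum over $n\geq2$ is less than $e^{-A}$. Letting $A\to\infty$, we obtain
\begin{equation}\label{eq:as}
\log O_n=\Psi(X_n)+O(n^{\beta/2}\log n)\qquad\text{a.s.}
\end{equation}
The last assertion of the theorem follows, since $\Psi(x)\sim\Gamma(\beta)x$ by Lemma \ref{lem:Psi}(1).\qed

\section{Gaussian fluctuations}\label{sec:clt}

\subsection{A limit theorem in continuous time}
For $t>1$ put
\[U_t:=\frac{L(t)-\Psi(x(t))}{\sigma\sqrt{x(t)\log t}},\]
and put $U_t:=0$ for $t\leq1$.

\begin{lemma}\label{lem:mixing}
For every $\Q$-integrable function $\Xi$ of $\eta$ and every bounded Lipschitz function $\varphi$,
\[\E[\Xi\,\varphi(U_t)]\to\E\Xi\cdot\E\varphi(\sN)\qquad\text{as }t\to\infty.\]
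\end{lemma}
\begin{proof}
We approximate $L$ by a sum of independent terms. Define
\[D'_p:=\sum_{m<p}Z_{mp},\qquad\mu'_p:=\E D'_p,\qquad L':=\sum_p\log p\cdot\one\{D'_p\geq1\}.\]
If $m<p$, then $p$ is the largest prime factor of $mp$. So the $D'_p$ involve disjoint sets of sizes, and they are independent. By \eqref{eq:w} and \eqref{eq:mu},
\[\mu'_p\geq c(x/p)^a,\qquad0\leq\mu_p-\mu'_p\leq Cp^{-\alpha}(x/p)^a.\]

Both $\nabla_kL$ and $\nabla_kL'$ lie in $[0,\log k]$. Therefore
\[(\nabla_kL-\nabla_kL')^2\leq\log k\sum_{q\mid k}\Lambda(q)I_{q,k},\]
where $I_{q,k}:=\one\{D'_q=0<D_q\}$ if $q$ is prime and $k<q^2$, and $I_{q,k}:=\one\{D_q=0\}$ otherwise. In the first case $\E I_{q,k}\leq e^{-\mu'_q}(\mu_q-\mu'_q)$. Theorem \ref{thm:poincare}, together with \eqref{eq:tail} for $M=1$ and $M=q$, gives
\[\Var(L-L')\leq C\sum_q\Lambda(q)\log q\,(x/q)^ae^{-c(x/q)^a}\Big(\one\{q\text{ not prime}\}+q^{-\alpha}\big(1+(x/q)^a\big)\Big).\]
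This is $o(x\log x)$, by parts (2) and (3) of Lemma \ref{lem:primes}, the latter with $f=0$.

Next, Lemma \ref{lem:primes} and \eqref{eq:mellin} give
\[\Var L'=\sum_p\log^2p\,\big(e^{-\mu'_p}-e^{-2\mu'_p}\big)\sim x\log x\int_0^\infty\big(e^{-v^{-a}}-e^{-2v^{-a}}\big)dv=(2^{1/a}-1)\Gamma(\beta)\,x\log x.\]
As $\log x\sim\beta\log t$, this is asymptotic to $\sigma^2x\log t$. By the same lemma, the third absolute central moments of the terms of $L'$ add up to $O(x\log^2x)=o((x\log x)^{3/2})$. Lyapunov's theorem applies to $L'$. With Lemma \ref{lem:mean}, we conclude that $U_t\Rightarrow\sN$ under $\Q$.

Now let $\Xi$ be a bounded function of the tables of rate greater than $\delta$. It is independent of $L^\delta$, and by \eqref{eq:delete} replacing $L$ with $L^\delta$ changes $U_t$ by $o(1)$ almost surely. So the lemma holds for this $\Xi$. Such variables, with $\delta>0$ arbitrary, are dense in $L^1(\Q)$, and the general case follows.
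\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}\label{sec:proofclt}
Let $\Pp'$ be the measure with density proportional to $T^{-\theta-\alpha}$ with respect to $\Q$. Under it, the partitions built from $\eta$ form a GCRP$(\alpha,\theta+\alpha)$. Denote their orders and numbers of parts by $O'_m$ and $V'_m$, with $O'_0=1$ and $V'_0=0$. Deleting the first table, as in subsection \ref{sec:background}, gives a coupling with
\[0\leq\log O_n-\log O'_{M_n}\leq\log n,\qquad V_n=V'_{M_n}+1,\]
in which $M_n$ is independent of $(O'_m,V'_m)_m$. Since $\Psi$ is Lipschitz, it suffices to prove the theorem with $(O'_{M_n},V'_{M_n})$ in place of $(O_n,V_n)$.

Let $B$ have the Beta$(\theta+\alpha,1-\alpha)$ law and be independent of $\eta$. Write $f$ for its density, extended by zero outside $(0,1)$. Let $M'_n$ be the number of customers who have arrived by time
\[t_n:=nB/T.\]
Then $M'_n=|\{j:S_j\leq nB\}|$. So $M_n'$ is also independent of $(O'_m,V'_m)_m$, and it is Poisson with random mean $nB$.

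We claim that the laws of $M_n$ and $M'_n$ are close in total variation. Fix $v\in(0,1)$ and let $j=\lfloor nv\rfloor$. Then
\begin{align*}
n\,\Pp(M_n=j)&=\int_0^1f(y)\,n\binom{n-1}{j}y^j(1-y)^{n-1-j}\,dy,\\
n\,\Pp'(M'_n=j)&=\int_0^\infty f(y)\,ne^{-ny}\frac{(ny)^j}{j!}\,dy.
\end{align*}
In both lines $f$ is integrated against a probability density that concentrates at $v$. Both expressions thus have lower limit at least $f(v)$. Integrating their minimum over $v$ and using Fatou's lemma, we get $\sum_j\min\{\Pp(M_n=j),\Pp'(M'_n=j)\}\to1$. This proves the claim.

We may therefore work with $(\log O'_{M'_n},V'_{M'_n})=(L(t_n),K(t_n))$. Given $\eta$, the variable $B/T$ has density $u\mapsto Tf(uT)$. Put $\Xi_u:=T^{1-\theta-\alpha}f(uT)/\E T^{-\theta-\alpha}$, so that $\int_0^\infty\E\Xi_u\,du=1$. Let $\varphi$ and $\chi$ be bounded Lipschitz functions, and write $\E'$ for expectation under $\Pp'$. By Lemma \ref{lem:mixing} and dominated convergence,
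\[\E'[\varphi(U_{t_n})\chi(B/T)]=\int_0^\infty\chi(u)\,\E[\Xi_u\varphi(U_{nu})]\,du\to\E\varphi(\sN)\cdot\E'\chi(B/T).\]
So $(U_{t_n},B/T)\Rightarrow(\sN,B/T)$, with independent coordinates.

Finally, $K(t_n)/n^\alpha\to(B/T)^\alpha$ and $\log t_n\sim\log n$ almost surely. By \eqref{eq:clock} and the Lipschitz property of $\Psi$, we may replace $x(t_n)$ by $(\kappa K(t_n))^{1/a}$ in $U_{t_n}$. Hence the pair in the theorem converges to a limit with independent coordinates, the first being $\sN$. The second has the law of $V^o$, because $V_n/n^\alpha\to V^o$.\qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

We use a form of the classical two-constants theorem, and include its short proof.

\begin{lemma}\label{lem:two}
Given $H,\delta>0$, there is $\omega>0$ with the following property. Let $G$ be holomorphic with $|G|\leq1$ in the strip $|\im z|<1/2$. Let $I\subset\R$ be an interval of length $2H$, and let $J\subset I$ be compact with Lebesgue measure at least $\delta$. If $|G|\leq\eps$ on $J$, where $0<\eps\leq1$, then $|G|\leq\eps^\omega$ on $I$.
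\end{lemma}
\begin{proof}
For $z=u+iy$ in the strip, let
\[g(z):=\log|\coth(\pi z/2)|=\frac12\log\frac{\cosh\pi u+\cos\pi y}{\cosh\pi u-\cos\pi y}.\]
This function is harmonic away from $0$, satisfies $0\leq g(z)\leq g(u)$, and tends to zero at the edges of the strip and at infinity. Also $M:=\int_\R g(u)\,du<\infty$. Hence
\[h(z):=\frac1M\int_Jg(z-u)\,du\]
takes values in $[0,1]$, is harmonic off $J$, and tends to zero at the edges and at infinity. The function $\log|G|+h\log(1/\eps)$ is subharmonic off $J$. Its upper limit is at most $0$ at the edges, at infinity and at each point of $J$. By the maximum principle, $|G|\leq\eps^h$ throughout the strip. On $I$ we have $h\geq\delta g(2H)/M=:\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume (a). By Lemma \ref{lem:Psi}, $|\Psi(X_n)-\Gamma(\beta)X_n|\leq C\sqrt{X_n}$. This is negligible compared with $\sqrt{X_n\log n}$, so Theorem \ref{thm:clt} gives (b). It is clear that (b) implies (c), because $X_n/n^\beta$ converges.

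For the remaining statements put $u_n:=\beta\log n$. Combining \eqref{eq:as}, \eqref{eq:clock}, the Lipschitz property of $\Psi$ and \eqref{eq:explicit}, we get
\begin{equation}\label{eq:Delta}
\Delta_n=-R(u_n+\log Y)+O(n^{\beta/2}\log n)\qquad\text{a.s.}
\end{equation}

\smallskip\noindent{\em (c) implies (a).} Assume (c), suppose that $\Theta>1/2$, and fix $b\in(1/2,\Theta)$. Apply (c) with $\eps<\beta(b-1/2)$. Then \eqref{eq:Delta} shows that
\[\liminf_n\Pp\left(|R(u_n+\log Y)|\leq e^{bu_n}\right)>0.\]
The variable $\log Y$ has a density, since $T$ does. Consequently there are $H\geq1$ and $\delta>0$ such that, for all large $n$, the compact set
\[J_n:=\{u\in I_n\,:\,|R(u)|\leq e^{bu_n}\},\qquad I_n:=[u_n-H,u_n+H],\]
has measure at least $\delta$.

By Lemma \ref{lem:Psi}(2), the series defining $R(z)$ is holomorphic for $|\im z|<1/2$, and $|R(z)|\leq C\max\{1,e^{\Theta\re z}\}$ there. In the same strip $\re(1+e^z)\geq1+e^{\re z}\cos(1/2)$. So, for $c$ small enough,
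\[G(z):=c\,R(z)(1+e^z)^{-\Theta}\]
is holomorphic and bounded by $1$ in the strip. On $J_n$ we have $|G|=O(e^{-(\Theta-b)u_n})$. Lemma \ref{lem:two} then gives $|G|=O(e^{-\omega(\Theta-b)u_n})$ on all of $I_n$, with $\omega>0$ independent of $n$. The intervals $I_n$ cover a half-line, so
\[R(u)=O\big(e^{(\Theta-\omega(\Theta-b))u}\big)\qquad\text{as }u\to+\infty.\]
This contradicts Lemma \ref{lem:Psi}(3). Hence $\Theta=1/2$.

\smallskip\noindent{\em Proof of \eqref{eq:exponent}.} The upper bound follows from \eqref{eq:Delta} and Lemma \ref{lem:Psi}(3). For the lower bound, suppose first that $\Theta=1/2$. By (b), $\Pp(|\Delta_n|\geq n^{\beta/2})\to1$, so this event almost surely occurs infinitely often.

Now let $\Theta>1/2$. Take an outcome on which \eqref{eq:clock} and \eqref{eq:as} hold, and suppose that $\Delta_n=O(n^{\beta b})$ for some $b\in(1/2,\Theta)$. Then $\Psi(x)-\Gamma(\beta)x=O(x^b)$ along the sequence $x=X_n$. This sequence tends to infinity with bounded steps, and $\Psi$ is Lipschitz, so the estimate holds for all large $x$. Again this contradicts Lemma \ref{lem:Psi}(3).
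\end{proof}

\section{Bounds for the Dirichlet series}\label{sec:zeros}

The random part of $\sD$ will be controlled through
\[F(s):=\int_1^\infty\big(L(t)-\E L(t)\big)\,t^{-1-\beta s}\,dt.\]
By Lemma \ref{lem:mean}, $\int_1^\infty\|L(t)-\E L(t)\|_2\,t^{-1-\beta\re s}\,dt$ is finite when $\re s>1/2$. Thus $F$ is almost surely holomorphic in that half-plane. Moreover, the integral $F_N(s)$ over $[1,2^N]$ converges to $F(s)$ almost surely and in $L^2$. Throughout this section we write
\[s=\tfrac12+\eps+i\gamma,\qquad\eps_0:=(1-\alpha)/4.\]
Note that $\alpha(\frac12+\eps_0)<\frac12$. We will show that $F(s)$ is of size $\eps^{-1/2}$, which is unbounded but smaller than a pole.

\subsection{An upper bound}

\begin{lemma}\label{lem:upper}
For $0<\eps\leq\eps_0$ and all $\gamma\in\R$, we have $\E|F(s)|^4\leq C\eps^{-2}$. Almost surely, $\eps F(s)\to0$ as $\eps\downarrow0$, uniformly for $\gamma$ in bounded sets.
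\end{lemma}
\begin{proof}
We estimate the influence of a single table $z=(r,k(\cdot))$. For $j\geq0$ let $x_j:=x(2^j)$ and
\[h_j(k):=\sum_{q\mid k}\Lambda(q)\min\{1,q/x_j\}\quad(k\geq1),\qquad h_j(0):=0.\]
If $t\geq2^j$, then $\|\one\{D_q(t)=0\}\|_4=e^{-\mu_q(t)/4}\leq C\min\{1,q/x_j\}$. So \eqref{eq:grad} and Minkowski's inequality give
\begin{equation}\label{eq:G}
\|\nabla_zF_N(s)\|_4\leq C\sum_{j\geq0}2^{-j\beta\re s}\,G_j,\qquad G_j:=2^{-j}\int_0^{2^{j+1}}h_j(k(t))\,dt.
\end{equation}
Here $G_j$ depends only on the path $k(\cdot)$. Write $\|\cdot\|_{(r)}$ for the norm of $L^4(P_r)$. We claim that, for $b=1/2$ and for $b=\alpha/8$,
\begin{equation}\label{eq:Gj}
\|G_j\|_{(r)}\leq Cv_j^b,\qquad v_j:=r\,2^{j/a}.
\end{equation}

Put $\lambda:=r2^{j+1}$, so that $\lambda/x_j$ is a constant multiple of $v_j$. Let $\pi_k:=P_r(k(2^{j+1})\geq k)$ be the probability that the path reaches level $k$ by time $2^{j+1}$. The holding time at level $k$ is exponential with rate $r$, and is independent of this event. Hence the time spent at level $k$ during $[0,2^{j+1}]$ has norm at most $C\pi_k^{1/4}\min\{2^j,1/r\}$. As $h_j(0)=h_j(1)=0$, we obtain
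\[\|G_j\|_{(r)}\leq C\min\{1,1/\lambda\}\sum_{k\geq2}h_j(k)\,\pi_k^{1/4}.\]
If $\lambda<1$, then $\pi_k\leq\lambda^2/k!$ for $k\geq2$, while $h_j(k)\leq k\log k/x_j$. The right-hand side is then at most $C\lambda^{1/2}/x_j\leq C(\lambda/x_j)^b$. If $\lambda\geq1$, the exponential Markov inequality gives $\pi_k\leq e^{2-k/\lambda}$, and so
\[\sum_{m\geq1}\pi_{mq}^{1/4}\leq\frac{C}{e^{q/(4\lambda)}-1}\leq C(\lambda/q)^{1+b}.\]
By Lemma \ref{lem:primes}(1),
\[\|G_j\|_{(r)}\leq C\lambda^b\sum_q\Lambda(q)\,q^{-1-b}\min\{1,q/x_j\}\leq C(\lambda/x_j)^b.\]
This proves \eqref{eq:Gj}.

Now $2^{-j\beta\re s}=(r/v_j)^{\alpha\re s}$, and the exponent $\alpha\re s$ stays in a compact subinterval of $(\alpha/8,1/2)$. Splitting the sum according to whether $v_j\leq1$, we get
\[\sum_{j\geq0}2^{-j\beta\re s}\|G_j\|_{(r)}\leq Cr^{\alpha\re s}\sum_{j\geq0}v_j^{-\alpha\re s}\min\{v_j^{1/2},v_j^{\alpha/8}\}\leq Cr^{\alpha\re s}.\]
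Using only $b=\alpha/8$ shows that the left-hand side is also at most $Cr^{\alpha/8}$. Apply Lemma \ref{lem:fourth} to the real and imaginary parts of $F_N(s)$. By \eqref{eq:G},
\begin{align*}
I_2&\leq C\int_0^1r^{2\alpha\eps-1}\,dr+C\int_1^\infty r^{\alpha/4-a}\,dr\leq C/\eps,\\
I_4&\leq C\int_0^1r^{\alpha-1}\,dr+C\int_1^\infty r^{\alpha/2-a}\,dr\leq C.
\end{align*}
Letting $N\to\infty$ and using Fatou's lemma gives the moment bound.

For the second claim, fix $H\geq1$ and let $\mathcal R_j$ be the rectangle $2^{-j}\leq\eps\leq2^{1-j}$, $|\gamma|\leq H$, with $j$ large. The function $|F|^4$ is subharmonic. So its value at a point of $\mathcal R_j$ is at most its average over the disc of radius $2^{-j-1}$ around that point. These discs lie in a region of area at most $CH2^{-j}$, on which $\E|F|^4\leq C4^j$. Therefore
\[\E\sup_{s\in\mathcal R_j}|\eps F(s)|^4\leq C\,2^{-4j}\cdot4^j\cdot H2^{-j}\cdot4^j=CH2^{-j}.\]
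This is summable in $j$, so the suprema tend to zero almost surely.
\end{proof}

\subsection{A lower bound}

\begin{lemma}\label{lem:lower}
For each fixed $\gamma\in\R$, almost surely $\limsup_{\eps\downarrow0}|F(s)|=\infty$.
\end{lemma}
\begin{proof}
In this proof, constants may depend on $\gamma$. Let $\eps\leq\eps_0$. Apply the lower bound in Theorem \ref{thm:poincare} to $F_N(s)$, use Jensen's inequality for $P_r$, and let $N\to\infty$. By \eqref{eq:grad} and Fatou's lemma,
\begin{equation}\label{eq:chaos}
\E|F(s)|^2\geq\int_0^\infty|d_s(r)|^2\,\nu(dr),
\end{equation}
where
\[d_s(r):=\int_1^\infty\sum_q\Lambda(q)\,e^{-t^\alpha W_q}\sum_{m\geq1}e^{-rt}\frac{(rt)^{mq}}{(mq)!}\ t^{-1-\beta s}\,dt.\]
The double sum is at most the $P_r$-mean of $\log(1+k(t))$, hence at most $\log(1+rt)$. So the integral converges absolutely, and extending it to $(0,\infty)$ changes it by $O(r)$.

We find the asymptotics of $d_s(r)$ as $r\to0$. Since $S_k$ has the Gamma$(k)$ law,
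\[\int_0^\infty e^{-rt}\frac{(rt)^k}{k!}\,\phi(t)\,\frac{dt}t=\frac1k\,\E\phi(S_k/r)\]
whenever either side converges absolutely. Put $u:=r^{-\alpha}$, $v:=q/u$ and $\xi_k:=S_k/k$. Then $S_{mq}/r=mv\,\xi_{mq}\,u^{1/\beta}$, and we obtain
\[u^sd_s(r)=\frac1u\sum_q\Lambda(q)f_u(q)+O(r^{1/2}),\]
where
\[f_u(q):=\sum_{m\geq1}(mv)^{-1-\beta s}\ \E\left[\xi_{mq}^{-\beta s}\exp\left(-\frac{(m\xi_{mq})^\alpha\,q^aW_q}{v}\right)\right].\]
By \eqref{eq:mu}, $q^aW_q$ is bounded below and tends to $\kappa$. The exponential is therefore at most $C\min\{1,v\}\max\{1,\xi_{mq}^{-\alpha}\}$. Also $\beta\re s+\alpha<3/2$, and $\E\xi_k^{-3/2}=k^{3/2}\Gamma(k-3/2)/\Gamma(k)$ is bounded over $k\geq2$. It follows that
\[|f_u(q)|\leq Cv^{-1-\beta\re s}\min\{1,v\},\]
which is the hypothesis of Lemma \ref{lem:primes} with $\delta=\beta/2$.

Let $(r,\eps)\to(0,0)$ along any sequence, so that $u\to\infty$ and $s\to s_0:=\frac12+i\gamma$. We have $\xi_k\to1$ as $k\to\infty$, and the moment bound above gives uniform integrability. So Lemma \ref{lem:primes}(3) applies, and yields
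\[u^sd_s(r)\to\sum_{m\geq1}\int_0^\infty(mv)^{-1-\beta s_0}e^{-\kappa m^\alpha/v}\,dv=\kappa^{-\beta s_0}\,\Gamma(\beta s_0)\,\zeta(1+\alpha s_0).\]
The limit is nonzero, because $\re(1+\alpha s_0)>1$. Hence $|d_s(r)|\geq cr^{\alpha\re s}$ for all $r$ below some $r_0>0$ and all small $\eps$. By \eqref{eq:chaos},
\[\E|F(s)|^2\geq c\int_0^{r_0}r^{2\alpha\eps-1}\,dr\geq c/\eps.\]

Lemma \ref{lem:upper} and the Paley--Zygmund inequality now give $\Q(|F(s)|^2\geq c/\eps)\geq c$ for all small $\eps$. So the event $\{\limsup_{\eps\downarrow0}|F(s)|=\infty\}$ has positive probability. By \eqref{eq:delete}, replacing $L(t)$ with $L^\delta(t)$, while keeping the centering, changes $F(s)$ by an amount that is bounded in $\eps$. Up to null sets, the event thus depends only on the tables of rate at most $\delta$, for every $\delta>0$. Kolmogorov's zero-one law completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:zeros}}\label{sec:proofzeros}
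For $\re s>1$, the substitution $t=y/T$ gives
\[T^{-\beta s}\int_{\tau_1}^\infty L(t)\,t^{-1-\beta s}\,dt=\sum_{n\geq1}\log O_n\int_{S_n}^{S_{n+1}}y^{-1-\beta s}\,dy=\sD(s)+H_1(s)+H_2(s),\]
where
\begin{align*}
H_1(s)&:=\sum_{n\geq1}\log O_n\,(S_{n+1}-S_n-1)\,n^{-1-\beta s},\\
H_2(s)&:=\sum_{n\geq1}\log O_n\int_{S_n}^{S_{n+1}}\big(y^{-1-\beta s}-n^{-1-\beta s}\big)\,dy.
\end{align*}
We check that both are almost surely holomorphic in $\re s>0$. Recall that $\log O_n=O(n^\beta)$ and $\beta<1/2$. Given the partitions, $H_1(0)$ is a series of independent centered terms with summable variances, so it converges almost surely. A Dirichlet series that converges at $0$ is holomorphic in $\re s>0$. For $H_2$, use that $S_n=n+O(\sqrt n\log n)$ and $S_{n+1}-S_n=O(\log n)$ almost surely. Its $n$-th term is then $O(n^{\beta-3/2}\log^2n)$, locally uniformly in $\re s\geq0$.

Changing the lower limit of integration from $\tau_1$ to $1$ adds an entire function. By Lemma \ref{lem:mean} and \eqref{eq:explicit},
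\[\E L(t)=\Gamma(\beta)\kappa^{1/a}t^\beta-\sum_\rho c_\rho\kappa^{\rho/a}t^{\beta\rho}+O(1).\]
Integrating term by term, we arrive at
\begin{equation}\label{eq:D}
\sD(s)=\frac{T^{-\beta s}}{\beta}\left(\frac{\Gamma(\beta)\kappa^{1/a}}{s-1}-\sum_\rho\frac{c_\rho\kappa^{\rho/a}}{s-\rho}\right)+T^{-\beta s}F(s)+H_3(s),
\end{equation}
with $H_3$ holomorphic in $\re s>0$. The first term is meromorphic in the whole plane, and its poles are simple. Since $Y=\kappa^{1/a}T^{-\beta}$, its residue at a zero $\rho$ of multiplicity $m$ is $-m\,c_\rho Y^\rho/\beta\neq0$. As $F$ is holomorphic in $\re s>1/2$, this proves (1), and also (3) off the critical line. On the line, (3) follows from Lemma \ref{lem:upper}, simultaneously for all $\gamma$.

For (2), work on the almost sure event where the conclusion of Lemma \ref{lem:lower} holds for all rational $\gamma$. Suppose that $\sD$ continues meromorphically across some point of the line. By \eqref{eq:D}, $F$ then continues meromorphically to a neighborhood of some $\frac12+i\gamma$ with $\gamma$ rational. Lemma \ref{lem:lower} forces this point to be a pole of $F$, and Lemma \ref{lem:upper} rules that out.\qed

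\section{Final remarks}\label{sec:final}
Theorem \ref{thm:main} is a reformulation of RH, and gives no new information about the location of the zeros. It does convert every zero-free half-plane into a rate of convergence. For example, the recent preprint \cite{QRH}, which we have not used, states that $\Theta\leq7/8$. Granting this, \eqref{eq:Delta} gives $\Delta_n=O(n^{7\beta/8})$ almost surely.

The almost sure statements \eqref{eq:exponent} and Theorem \ref{thm:zeros} carry over at once to any partition process whose law is absolutely continuous with respect to that of a GCRP with $\alpha\in(0,1)$. One question we leave open is the exact almost sure size of $\Delta_n$ under RH. We expect that the bound $O(n^{\beta/2}\log n)$ is attained.

\appendix
\section{Some estimates on primes and zeros}

\begin{lemma}\label{lem:primes}
Fix $\delta>0$ and an integer $j\geq0$. Suppose that complex numbers $f_x(q)$, for $x>0$, satisfy
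\[|f_x(q)|\leq C\min\{(q/x)^{\delta-1},(q/x)^{-\delta-1}\}.\]
\begin{enumerate}
\item For all $x>0$, $\ \sum_q\Lambda(q)\log^jq\,|f_x(q)|\leq C'x\log^j(2+x)$, where $C'=C'(C,\delta,j)$.
\item The terms of this sum with $q$ not prime contribute $o(x\log^jx)$ as $x\to\infty$.
\item Let $x\to\infty$, possibly along a sequence. Suppose that $f$ is continuous on $(0,\infty)$, and that $f_x(q)-f(q/x)\to0$ uniformly for $q/x$ in compact subsets of $(0,\infty)$. Then
\[\frac1{x\log^jx}\sum_q\Lambda(q)\log^jq\,f_x(q)\to\int_0^\infty f(v)\,dv.\]
\end{enumerate}
\end{lemma}
\begin{proof}
Chebyshev's bound states that $\sum_{q\leq y}\Lambda(q)=O(y)$. So, for $l\in\mathbb Z$, the range $2^lx<q\leq2^{l+1}x$ contributes
\[O\big(2^{-\delta|l|}\,x\,(\log(2+x)+|l|)^j\big).\]
Summing over $l$ proves (1). It also reduces (2) and (3) to sums in which $q/x$ lies in a fixed compact interval, where $\log q\sim\log x$. By the prime number theorem, the measure with mass $\Lambda(q)/x$ at each point $q/x$ converges on such an interval to Lebesgue measure. The mass coming from non-primes tends to zero.
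\end{proof}

\begin{lemma}\label{lem:Psi}
The functions $\Psi$ and $R$ have the following properties.
\begin{enumerate}
\item $\Psi$ is Lipschitz on $[0,\infty)$, $\Psi(0)=0$, and $\Psi(x)\sim\Gamma(\beta)x$ as $x\to\infty$.
\item $\sum_\rho|c_\rho|e^{|\im\rho|/2}<\infty$, and \eqref{eq:explicit} holds uniformly for $x>0$.
\item As $u\to+\infty$, the estimate $R(u)=O(e^{bu})$ holds if and only if $b\geq\Theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g(v):=1-e^{-v^{-a}}$, so that $\Psi(x)=\sum_q\Lambda(q)g(q/x)$. Integration by parts gives
\begin{equation}\label{eq:mellin}
\int_0^\infty v^{s-1}g(v)\,dv=\frac{\Gamma(1-s/a)}{s},\qquad0<\re s<a.
\end{equation}

\noindent{\em (1)} By Lemma \ref{lem:primes}(1), $0\leq x\Psi'(x)=a\sum_q\Lambda(q)(x/q)^ae^{-(x/q)^a}\leq Cx$. The asymptotic formula follows from Lemma \ref{lem:primes}(3) and \eqref{eq:mellin} at $s=1$.

\smallskip\noindent{\em (2)} Stirling's formula gives $|c_\rho|\leq Ce^{-\pi|\im\rho|/(2a)}$. Since $\pi/(2a)>1/2$ and $\sum_\rho|\rho|^{-2}<\infty$, the first claim follows. The explicit formula \cite[Theorem 28]{Ing} gives, for $y\geq1$,
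\[\psi_1(y):=\sum_{q\leq y}\Lambda(q)(y-q)=\frac{y^2}2-\sum_\rho\frac{y^{\rho+1}}{\rho(\rho+1)}+O(y).\]
This also holds for $0<y<1$, where each of the expressions is $O(y)$. From $g(v_0)=\int_{v_0}^\infty(v-v_0)g''(v)\,dv$ we get
\[\Psi(x)=\frac1x\int_0^\infty\psi_1(xv)\,g''(v)\,dv.\]
We may integrate term by term, because $\int_0^\infty(v+v^2)|g''(v)|\,dv<\infty$. By \eqref{eq:mellin}, we have $\int_0^\infty v^{s+1}g''(v)\,dv=(s+1)\Gamma(1-s/a)$. Using this at $s=1$ and at $s=\rho$ yields \eqref{eq:explicit}.

\smallskip\noindent{\em (3)} The estimate for $b\geq\Theta$ is immediate from (2). Conversely, for $\re s>1$,
\[\int_0^\infty R(u)e^{-su}\,du=\sum_\rho\frac{c_\rho}{s-\rho}.\]
The right-hand side is meromorphic in the plane and has a pole at every $\rho$, because $c_\rho\neq0$. If $R(u)=O(e^{bu})$, the left-hand side is holomorphic in $\re s>b$. Hence $\Theta\leq b$.
\end{proof}

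\end{document}
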